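\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\ball{\mathbb{B}}
\def\bx{\bar x}
\def\by{\bar y}
\def\bz{\bar z}
\def\eps{\varepsilon}
\def\tto{\rightrightarrows}
\def\cco{\overline{\rm co}\,}
\DeclareMathOperator{\sur}{sur}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\lopen}{lopen}
\DeclareMathOperator{\calm}{calm}
\DeclareMathOperator{\nc}{nc}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\centerline{\large\bf On the exact modulus of semiregularity under noncompact perturbations}

\bigskip

\centerline{Claude. Autonomous unpublished manuscript}

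\bigskip

\begin{small}
\begin{quote}
{\bf Abstract.}
Cibulka, Fabian, and Kruger proved that, in finite dimensions, a continuous perturbation
lowers the rate of openness of a linear surjection at a point by at most its calmness modulus.
We extend this theorem to arbitrary Banach spaces and to sums of set-valued mappings. The
surjection need not have a linear right inverse, and the perturbation need not be compact or
Lipschitz. The calmness modulus gets multiplied by a factor which depends on the noncompactness
of the perturbation and on the geometry of the target space. For targets such as $C(K)$ and
$L_\infty$ the factor is one, so the finite-dimensional estimate survives unchanged under a
Darbo-type condition. We also find the optimal factor for Hilbert targets, for each $\ell_p$,
$1<p<\infty$, and for the class of all Banach spaces, and show that the resulting estimates
are attained for all values of the parameters.

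\noindent
{\bf Key Words.} open mapping theorem, metric semiregularity, measure of noncompactness,
set-valued perturbation, sharp constant

\bigskip

\noindent
{\bf AMS Subject Classification (2020)} 49J53, 47J07, 47H08, 46B20.
\end{quote}
\end{small}

\section{Introduction}

Let $X$ and $Y$ be real Banach spaces. A mapping $F:X\tto Y$ is \emph{semiregular} at
$(\bx,\by)\in\gph F$ if $\dist(\bx,F^{-1}(y))\le\kappa\|y-\by\|$ for some $\kappa>0$ and all
$y$ near $\by$. This happens exactly when there are $c>0$ and $r>0$ such that
\begin{equation}\label{eqOpen}
 \ball[\by,ct]\subset F(\ball[\bx,t])\quad\mbox{for each}\quad t\in(0,r),
\end{equation}
and the supremum of such $c$ is the \emph{modulus of openness} $\lopen F(\bx,\by)$; see
\cite{CFK}, where the history of the notion is traced. Requiring \eqref{eqOpen}, with the same
$c$ and $r$, at all points of $\gph F$ near $(\bx,\by)$, one gets \emph{regularity} and the
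\emph{modulus of surjection} $\sur F(\bx,\by)$. The \emph{Lipschitz modulus} $\lip F(\bx,\by)$
is the infimum of $\ell>0$ such that $\dist(y,F(x'))\le\ell\|x-x'\|$ for all $x$, $x'$ near
$\bx$ and all $y\in F(x)$ near $\by$. One has $\lip F^{-1}(\by,\bx)=1/\sur F(\bx,\by)$
\cite{CFK,DR}.

For a mapping $R:X\tto Y$ which is bounded near $\bx$ and such that $R(\bx)=\{\bar w\}$, we use
two more quantities. The \emph{calmness modulus} $\calm R(\bx)$ is the infimum of $\gamma>0$
such that $R(x)\subset\ball[\bar w,\gamma\|x-\bx\|]$ for all $x$ near $\bx$. The
\emph{noncompactness modulus} $\nc R(\bx)$ is the infimum of $k>0$ for which there is $r>0$
such that
$$
 \chi(R(C))\le k\,\chi(C)\quad\mbox{for each}\quad C\subset\ball[\bx,r],
$$
where $\chi$ is the Hausdorff measure of noncompactness. It vanishes if $\dim Y<\infty$.

Our starting point is the following result of Cibulka, Fabian, and Kruger
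\cite[Theorem 3.4]{CFK}, in which calmness takes the place of the Lipschitz continuity
required by Graves \cite{G}.

\begin{theorem}\label{thmCFK}
Let $f:\R^n\to\R^m$ be continuous near $\bx$ and let $A:\R^n\to\R^m$ be a linear surjection.
Then $\lopen f(\bx)\ge\sur A-\calm(f-A)(\bx)$.
\end{theorem}

Its proof rests on Brouwer's theorem, whose use for this purpose goes back at least to Halkin
\cite{H}. The later extensions known to us keep some form of compactness. Cibulka and Roubal
\cite{CR} work on compact convex domains with approximations having convex fibers. Roubal
\cite[Corollary 3.2 and Theorem 4.1]{R} admits acyclic fibers and higher-order rates, on
compact domains or in finite dimensions. Arutyunov and Zhukovskiy \cite{AZ} treat completely
continuous perturbations of nonlinear mappings in Banach spaces, and Gel'man \cite{Ge} combines
set-valued contractions with complete continuity.

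Beyond compactness, the natural tool is Darbo's theorem \cite{Da}. If $A$ has a bounded linear
right inverse $B$ and $\nc(f-A)(\bx)<1/\|B\|$, it gives
$\lopen f(\bx)\ge1/\|B\|-\calm(f-A)(\bx)$ at once; see \cite{OZZ} for an index theory in the
Fredholm case. In general, however, a surjection does not even have a uniformly continuous
right inverse \cite{Me}. We determine what can be said in terms of $\sur A$ alone. The answer
depends on the target space through a number $\omega$ and a nondecreasing function
$\Lambda:[0,\omega)\to[1,\infty)$ with $\Lambda(0)=1$. We consider three cases.

\begin{itemize}
\item[(a)] $Y=C_0(\Omega)$ for a locally compact Hausdorff space $\Omega$. Up to isometry, this
includes $C(K)$, $c_0$, and $L_\infty$. Here $\omega:=1$ and $\Lambda\equiv1$.
\item[(b)] $Y=\ell_p$ with $1<p<\infty$, or $Y$ is a Hilbert space and $p:=2$. With
$p':=p/(p-1)$,
$$
 \omega:=\max_{0\le\kappa\le1}\kappa(1-\kappa^{p'})^{1/p}=p^{-1/p}(p')^{-1/p'},\qquad
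 \Lambda(q):=\min\{M\ge1:\ M^{-p'}+(qM)^p\le1\}.
$$
For $p=2$ this reads $\omega=1/2$ and $\Lambda(q)=\big(2/(1+\sqrt{1-4q^2})\big)^{1/2}$.
\item[(c)] $Y$ is an arbitrary Banach space. Here
$$
 \omega:=\max_{\mu\ge0}\frac{\mu}{1+e^\mu}=0.2784\ldots,\qquad
 \Lambda(q):=\int_0^1e^{\mu s}\,ds,
$$
where $\mu=\mu(q)$ in the integral is the least root of $\mu=q(1+e^\mu)$.
\end{itemize}

\begin{theorem}\label{thmMain}
Let $X$ be a Banach space and let $Y$, $\omega$, and $\Lambda$ be as in {\rm(a)}, {\rm(b)}, or
{\rm(c)}. Consider a mapping $f:X\to Y$ which is continuous near $\bx$ and a surjective
$A\in\mathcal L(X,Y)$ such that $\nc(f-A)(\bx)<\omega\sur A$. Then
\begin{equation}\label{eqMain}
 \lopen f(\bx)\ \ge\ \sur A-\Lambda\Big(\frac{\nc(f-A)(\bx)}{\sur A}\Big)\,\calm(f-A)(\bx).
\end{equation}
For $Y=c_0$ in {\rm(a)}, for $Y=\ell_p$ in {\rm(b)}, and for a suitable separable $Y$ in
{\rm(c)}, the function $\Lambda$ cannot be decreased at any point. For the same spaces, if
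$\nc(f-A)(\bx)=\omega\sur A$, then $f$ may fail to be open at $\bx$ even when $A$ is its
Fr\'echet derivative at $\bx$.
\end{theorem}

Theorem~\ref{thmCFK} is the case when the spaces are finite-dimensional, so that the argument
of $\Lambda$ is zero.

The note is organized as follows. In Section~\ref{secTarget}, we attach a function $\Lambda_Y$
to every Banach space $Y$ and estimate it in the three cases above. In Section~\ref{secSum}, we
prove a version of \eqref{eqMain}, with $\Lambda_Y$, for the sum of a regular, a
pseudo-Lipschitz, and a calm set-valued mapping (Theorem~\ref{thmSum}). In
Section~\ref{secSharp}, we construct mappings for which \eqref{eqMain} is an equality
(Theorem~\ref{thmSharp}).

\paragraph{Notation and terminology.}
We write $\ball[x,r]$ and $\ball(x,r)$ for closed and open balls, $\ball_X$ for the closed unit
ball, $\cco$ for the closed convex hull, and $\N_0:=\N\cup\{0\}$. The value at the reference
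point is omitted in the moduli of single-valued mappings, and $\inf\emptyset:=\infty$,
$\sup\emptyset:=0$. A single-valued mapping is \emph{compact} if it is continuous and its range
is relatively compact. For a bounded set $C$, the number $\chi(C)$ is the infimum of $r>0$ such
that finitely many balls of radius $r$, centered anywhere in the space, cover $C$. We use the
following standard facts, valid in any Banach space (see \cite{De,Fan}).
\begin{itemize}
\item $\chi(\cco C)=\chi(C)$, and $\chi(C)=0$ if and only if $C$ is relatively compact.
\item (Kuratowski) A decreasing sequence of nonempty closed bounded sets $D_n$ with
$\chi(D_n)\to0$ has a nonempty compact intersection.
\item (Schauder projection) If $\chi(D)<\eps$, then there is a compact mapping $s$ on $D$ with
$\|s(u)-u\|\le\eps$ for all $u\in D$.
\item (Kakutani--Fan) An upper semicontinuous mapping of a nonempty compact convex set into
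itself, with nonempty compact convex values, has a fixed point.
\end{itemize}
In case (c), the derivative of $\mu/(1+e^\mu)$ has the sign of the decreasing function
$1+e^\mu-\mu e^\mu$. Hence $\mu(\cdot)$ is continuous and increasing on $[0,\omega)$, and
$qe^{\mu(q)}<1$ there. In all three cases, $q\Lambda(q)<1$ for $q\in[0,\omega)$.

\section{A geometric characteristic of the target space}\label{secTarget}

Suppose that a point $u\in\ball_Y$ is known to lie in smaller and smaller sets which are
revealed one at a time. We want to travel from the origin to $u$ so that each vertex of the
path depends compactly on $u$ and the remaining length is under control.

\begin{definition}\label{defAdm}
Consider a Banach space $Y$ and $q>0$. A sequence $(d_n)_{n\in\N_0}$ decreasing strictly to
zero is {\em $q$-admissible} if one can assign to every finite chain of nonempty sets
\begin{equation}\label{eqChain}
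 \ball_Y\supset D_1\supset\dots\supset D_n\quad\mbox{with}\quad
 \chi(D_j)\le q\,d_{j-1}\quad(j=1,\dots,n)
\end{equation}
a compact mapping $m_n:D_n\to Y$ in such a way that
\begin{equation}\label{eqAdm}
 \|m_n(u)-m_{n-1}(u)\|\le d_{n-1}-d_n\quad\mbox{and}\quad\|u-m_n(u)\|\le d_n
 \quad\mbox{for each}\quad u\in D_n.
\end{equation}
Here $m_0:=0$, and $m_{n-1}$ is the mapping assigned to $D_1,\dots,D_{n-1}$. For $q\ge0$, we
denote by $\Lambda_Y(q)$ the infimum of $d_0$ over all sequences which are $q'$-admissible for
some $q'>q$.
\end{definition}

\begin{proposition}\label{propTarget}
In each of the cases {\rm(a)}, {\rm(b)}, and {\rm(c)}, we have $\Lambda_Y(q)\le\Lambda(q)$ for
every $q\in[0,\omega)$.
\end{proposition}

\begin{proof}
In each case we choose numbers $q<q'<q''$ and a sequence $(d_n)$, and define $m_n$ inductively
for chains satisfying \eqref{eqChain} with $q'$ in place of $q$. For such chains,
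$\chi(D_n)<q''d_{n-1}$.

(a) Take $q<q'<q''<1$ and $d_n:=(q'')^n$. Let $s_n$ be a compact mapping with
$\|s_n(u)-u\|\le d_n$ on $D_n$. Put $h:=d_{n-1}-d_n$, let $T:Y\to Y$ be the pointwise
truncation to $[-h,h]$, which is nonexpansive, and set
$$
 m_n:=m_{n-1}+T\circ(s_n-m_{n-1}).
$$
This mapping is compact and satisfies the first inequality in \eqref{eqAdm}. Fix $u\in D_n$
and evaluate all functions at one point of $\Omega$. If the truncation is inactive there, then
$|u-m_n|=|u-s_n|\le d_n$. If $s_n>m_{n-1}+h=m_n$, then
$$
 -d_n\le u-s_n<u-m_n\le d_{n-1}-h=d_n.
$$
The remaining case is symmetric. Thus $\Lambda_Y(q)\le d_0=1$.

(b) The function $M\mapsto M^{-p'}+(qM)^p$ is convex and, as $q<\omega$, takes a value less
than one. Hence it is less than one at every $M>\Lambda(q)$ close enough to $\Lambda(q)$. Fix
such an $M$, put $\kappa:=1/M$, and choose $q<q'<q''$ with $\kappa^{p'}+(q''/\kappa)^p<1$.
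Since $pp'=p+p'$, we have
$$
 h:=\big(\kappa^p-(q'')^p\big)^{1/p}-\kappa^{p'}\in(0,1).
$$
Let $d_n:=M(1-h)^n$. We construct $m_n$ with values in a finite-dimensional subspace and with
$\|u-m_n(u)\|\le\kappa d_n$ on $D_n$. For $n=0$ this holds on $\ball_Y$.

Given $m_{n-1}$, find a finite-rank projection $P$ (a coordinate one in $\ell_p$, an orthogonal
one in a Hilbert space) whose range contains that of the projection used in the previous step,
and such that $\|u-Pu\|\le q''d_{n-1}$ on $D_n$. This is possible because
$\chi(D_n)<q''d_{n-1}$ and $\|I-P\|\le1$. Let $T$ be the radial retraction onto
$hd_{n-1}\ball_Y$ and set
$$
 m_n(u):=m_{n-1}(u)+T\big(Pu-m_{n-1}(u)\big),\quad u\in D_n.
$$
Then $m_n$ is compact, has values in the range of $P$, and satisfies the first inequality in
\eqref{eqAdm}. Fix $u\in D_n$. Put $b:=\|u-Pu\|/d_{n-1}\le q''$ and $a:=(\kappa^p-b^p)^{1/p}$.
Then $\|Pu-m_{n-1}(u)\|\le a\,d_{n-1}$ and $a-h\ge\kappa^{p'}$. Consequently,
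$$
 \frac{\|u-m_n(u)\|^p}{d_{n-1}^p}\le(a-h)^p+b^p\le\kappa^p-ph(a-h)^{p-1}
 \le\kappa^p(1-ph)\le\kappa^p(1-h)^p.
$$
This completes the induction, and $\Lambda_Y(q)\le M$.

(c) Fix $M>\Lambda(q)$. Choose $\mu$ slightly larger than $\mu(q)$, so that $\mu/(1+e^\mu)>q$
and $\int_0^1e^{\mu s}ds<M$. For $N\in\N$ put $\theta:=e^{-\mu/N}$ and
$h:=(1-\theta)/(1+e^\mu)$. Fix $N$ so large that
$$
 q'':=Nh>q\quad\mbox{and}\quad\frac1N\sum_{j=1}^N\theta^{-j}<M,
$$
and pick $q'\in(q,q'')$. Define positive numbers $\eps_n$ by
$$
 \eps_n:=1\quad(n\le0),\qquad\eps_n:=h\sum_{i=1}^N\theta^{i-N-1}\eps_{n-i}\quad(n\ge1).
$$
For $n\ge1$ we have $\eps_{n+1}-\theta\eps_n=he^\mu\eps_n-h\eps_{n-N}$. As
$\theta+he^\mu=1-h$, this means that $\eps_n-\eps_{n+1}=h(\eps_n+\eps_{n-N})$. Hence
$d_n:=\eps_{n+1}/q''$, $n\in\N_0$, decreases strictly to zero, $d_0<M$, and
\begin{equation}\label{eqDelay}
 d_{n-1}-d_n=(\eps_n+\eps_{n-N})/N\quad\mbox{for each}\quad n\in\N.
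\end{equation}
For $n\le0$ let $s_n:=0$. For $n\ge1$ we have $\chi(D_n)<\eps_n$, so there is a compact mapping
$s_n$ with $\|s_n(u)-u\|\le\eps_n$ on $D_n$. Set
$$
 m_n:=\frac1N\,(s_{n-N+1}+\dots+s_n)\quad\mbox{on}\quad D_n.
$$
Since $m_n-m_{n-1}=(s_n-s_{n-N})/N$, the first inequality in \eqref{eqAdm} follows from
\eqref{eqDelay}. So does the second one, because
$$
 \|u-m_n(u)\|\le\frac1N\sum_{j=n+1}^{n+N}\eps_{j-N}\le d_n-d_{n+N}.
$$
Thus $\Lambda_Y(q)<M$.
\end{proof}

\begin{remark}\rm
In (c) we average $N$ interlaced sequences of approximations. The idea is borrowed from the
randomly shifted geometric strategies for the linear search problem \cite{BN,KRT}, where
$1+1/\omega=4.591\ldots$ is the optimal competitive ratio.
\end{remark}

\section{Semiregularity of the sum}\label{secSum}

Throughout this section, the mappings $F$, $G:X\tto Y$ between Banach spaces and the points
$(\bx,\by)\in\gph F$ and $(\bx,\bz)\in\gph G$ satisfy the following condition:
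\begin{itemize}
\item[(C)] the graphs of $F$ and $G$ are locally closed around these points,
$\lip G(\bx,\bz)<\infty$, and there is $r>0$ such that $F^{-1}(v)\cap\ball[\bx,r]$ and
$G(x)\cap\ball[\bz,r]$ are convex for all $v\in\ball[\by,r]$ and $x\in\ball[\bx,r]$.
\end{itemize}
For instance, $F$ may have a closed convex graph or be strongly regular, and $G$ may be any
single-valued Lipschitz mapping. First, we show that solutions of $y\in F(x)+G(x)$ can be
corrected continuously. The argument, which combines Michael's theorem with the
Lyusternik--Graves iteration, is of a known type; cf.\ \cite{Do}.

\begin{proposition}\label{propLift}
Assume {\rm(C)} with $(\bx,\by,\bz)=(0,0,0)$. Consider $c>0$ and $\ell>\lip G(0,0)$ such that
$a:=c+\ell<\sur F(0,0)$. For $\zeta=(x,v,z)\in X\times Y\times Y$ put
$\|\zeta\|:=\max\{\|x\|,\|v\|/a,\|z\|/\ell\}$ and $g(\zeta):=v+z$, and let
$Z:=\{(x,v,z):\ v\in F(x),\ z\in G(x)\}$. Then there are $\rho>0$ such that
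$Z_\rho:=\{\zeta\in Z:\|\zeta\|\le\rho\}$ is closed and a continuous mapping
$L:Z_\rho\times\ball[0,c\rho]\to Z$ satisfying
$$
 g(L(\zeta,y))=y\quad\mbox{and}\quad\|L(\zeta,y)-\zeta\|\le\|y-g(\zeta)\|/c .
$$
\end{proposition}

\begin{proof}
Let $(\Phi,\lambda)$ be either $(F^{-1},1/a)$ or $(G,\ell)$, so that $\lip\Phi(0,0)<\lambda$.
Consider the triples $(u,w,u')$ in a small neighborhood of the origin with $w\in\Phi(u)$. For
$u\ne u'$, the set $\Phi(u')\cap\ball(w,\lambda\|u-u'\|)$ is nonempty and convex, and its
closure lies in $\Phi(u')$. It depends on the triple lower semicontinuously, because $\Phi$ is
pseudo-Lipschitz and the ball is open. By Michael's theorem \cite{Mi}, a lower semicontinuous
mapping from a metric space into a Banach space with nonempty closed convex values has a
continuous selection. We apply it to the closures and extend the selection by $w$ when $u=u'$.
This gives a mapping $\xi_\Phi$ with
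$$
 \xi_\Phi(u,w,u')\in\Phi(u')\quad\mbox{and}\quad\|\xi_\Phi(u,w,u')-w\|\le\lambda\|u-u'\|,
$$
and the inequality shows that $\xi_\Phi$ is continuous also where $u=u'$.

For $\zeta=(x,v,z)\in Z$ and $y\in Y$, both near the origin, define $T_y\zeta:=(x',v',z')\in Z$
by
$$
 v':=y-z,\qquad x':=\xi_{F^{-1}}(v,x,v'),\qquad z':=\xi_G(x,z,x').
$$
This point depends continuously on $(\zeta,y)$, and
$$
 \|T_y\zeta-\zeta\|\le\|y-g(\zeta)\|/a,\qquad
 \|y-g(T_y\zeta)\|=\|z-z'\|\le(\ell/a)\,\|y-g(\zeta)\|.
$$
Therefore the iterates $T_y^n\zeta$ stay within the distance $\|y-g(\zeta)\|/(a-\ell)$ of
$\zeta$. If $\rho$ is small, all of them are defined on $Z_\rho\times\ball[0,c\rho]$ and
converge there uniformly. Since $Z$ is locally closed around the origin, the limit $L$ has the
required properties.
\end{proof}

\begin{theorem}\label{thmSum}
Assume {\rm(C)} and let $\sigma\in(0,\infty)$ satisfy
$\sigma\le\sur F(\bx,\by)-\lip G(\bx,\bz)$. Consider a mapping $R:X\tto Y$, with
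$R(\bx)=\{0\}$, which is upper semicontinuous and has nonempty compact convex values near
$\bx$. If $\nc R(\bx)$ and $\Lambda_Y(\nc R(\bx)/\sigma)$ are finite, then
\begin{equation}\label{eqSum}
 \lopen(F+G+R)(\bx,\by+\bz)\ \ge\
 \sigma-\Lambda_Y\Big(\frac{\nc R(\bx)}{\sigma}\Big)\calm R(\bx).
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $(\bx,\by,\bz)=(0,0,0)$ and that the right-hand side of \eqref{eqSum} is
positive. Fix $M>\Lambda_Y(\nc R(0)/\sigma)$ and $\gamma>\calm R(0)$ with $M\gamma<\sigma$.
Find $q>\nc R(0)/\sigma$ and a $q$-admissible sequence $(d_n)$ with $d_0<M$. Fix
$c\in(M\gamma,\sigma)$ with $qc>\nc R(0)$, and apply Proposition~\ref{propLift} with this $c$
and a suitable $\ell$. Shrink $\rho$ so that $R$ is upper semicontinuous with nonempty compact
convex values on $\ball[0,\rho]$, and
$$
 R(x)\subset\gamma\|x\|\ball_Y,\qquad\chi(R(C))\le qc\,\chi(C)
 \qquad\mbox{whenever}\quad x\in\ball[0,\rho],\ C\subset\ball[0,\rho].
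$$
Fix $t\in(0,\rho)$ and $y\in Y$ with $\|y\|\le(c-M\gamma)t$. We show that
$y\in(F+G+R)(\ball[0,t])$. Then \eqref{eqSum} follows by letting first $c\uparrow\sigma$ and
then $M$ and $\gamma$ decrease to their lower bounds.

Put $E:=\gamma t$ and $\delta_n:=Ed_n/c$. Let $\zeta_0:=L(0,y)$, regarded as a constant mapping,
and let $x_0$ be its first component. Then $\|\zeta_0\|\le\|y\|/c\le t-\delta_0$, so
$C_0:=\ball[x_0,\delta_0]\subset\ball[0,t]$. For $n=1,2,\dots$ define successively
\begin{align*}
 D_n&:=E^{-1}\,\cco R(C_{n-1}),\\
 \zeta_n(u)&:=L\big(\zeta_{n-1}(u),\,y-Em_n(u)\big),\quad u\in D_n,\\
 C_n&:=C_{n-1}\cap\big(\cco x_n(D_n)+\delta_n\ball_X\big),
\end{align*}
where $m_n$ is assigned to $D_1,\dots,D_n$ by Definition~\ref{defAdm} and $x_n$ is the first
component of $\zeta_n$.

We check by induction that these objects are well defined, that $\zeta_n$ is a compact mapping
with $\|\zeta_n(u)\|\le t-\delta_n$, and that $C_n$ is nonempty with $\chi(C_n)\le\delta_n$.
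Assume this for the indices smaller than $n$. Then $\ball_Y\supset D_1\supset\dots\supset
D_n\ne\emptyset$ and $\chi(D_n)\le qc\,\delta_{n-1}/E=q\,d_{n-1}$, so $m_n$ is defined. By
\eqref{eqAdm}, $\|y-Em_n(u)\|\le\|y\|+Ed_0\le ct$. Hence $\zeta_n$ is defined. It is compact,
because $\zeta_{n-1}$ and $m_n$ are compact and $L$ is continuous on a closed set. Since
$g(\zeta_{n-1}(u))=y-Em_{n-1}(u)$, we get
\begin{equation}\label{eqStep}
 \|\zeta_n(u)-\zeta_{n-1}(u)\|\le\frac Ec\,\|m_n(u)-m_{n-1}(u)\|\le\delta_{n-1}-\delta_n
 \quad\mbox{for each}\quad u\in D_n.
\end{equation}
In particular, $\|\zeta_n(u)\|\le t-\delta_n$ and $\|x_n(u)-x_j(u)\|\le\delta_j$ for all
$j\le n$. The latter inequalities show that $x_n(D_n)\subset C_n$, so $C_n\ne\emptyset$.
Finally, $\cco x_n(D_n)$ is compact, hence $C_n$ is closed and $\chi(C_n)\le\delta_n$.

By Kuratowski's theorem, $D:=\bigcap_nD_n$ is a nonempty compact convex set. By \eqref{eqStep},
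$(\zeta_n)$ converges uniformly on $D$ to a continuous mapping $\zeta=(x,v,z):D\to Z_\rho$. For
each $u\in D$ we have $x(u)\in\bigcap_nC_n$ and, because $m_n(u)\to u$, also $v(u)+z(u)=y-Eu$.
Thus $u\mapsto E^{-1}R(x(u))$ maps $D$ into itself. The Kakutani--Fan theorem yields $u\in D$
with $Eu\in R(x(u))$. Then $\|x(u)\|\le t$ and $y=v(u)+z(u)+Eu\in(F+G+R)(x(u))$.
\end{proof}

Taking $F:=A$, $G\equiv f(\bx)-A\bx$, and $R(x):=f(x)-f(\bx)-A(x-\bx)$, and using
Proposition~\ref{propTarget}, we obtain inequality \eqref{eqMain}. We also get an
infinite-dimensional version of \cite[Corollary 3.5]{CFK}.

\begin{corollary}
Let $X$ be a Banach space and let $Y$ and $\omega$ be as in {\rm(a)}, {\rm(b)}, or {\rm(c)}.
Consider a mapping $f:X\to Y$ which is continuous near $\bx$ and Fr\'echet differentiable at
$\bx$. If $\nc(f-f'(\bx))(\bx)<\omega\sur f'(\bx)$, then $\lopen f(\bx)\ge\sur f'(\bx)>0$.
\end{corollary}

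\begin{remark}\rm
If $\nc R(\bx)=0$, then \eqref{eqSum} gives the lower bound
$\sur F(\bx,\by)-\lip G(\bx,\bz)-\calm R(\bx)$ in every Banach space. For $R\equiv0$ this is
the estimate of \cite[Theorem 4.5]{CFK}, which needs no convexity. Our proof does use the
convexity in (C); in particular, it does not cover the merely acyclic fibers allowed in
\cite{R}.
\end{remark}

\section{Sharpness of the estimates}\label{secSharp}

The extremal perturbations read off how fast the tails of $x$ decay and return a vector which
is expensive to lift with tails of that size. Let $\mathcal E\subset c_0$ be the cone of all
nonincreasing null sequences $\eps=(\eps_0,\eps_1,\dots)$.

\begin{definition}\label{defModel}
Let $(\omega,\Lambda)$ be one of the pairs in {\rm(a)--(c)}. A {\em model} for this pair
consists of Banach spaces $X$ and $Y$, an operator $A\in\mathcal L(X,Y)$, a unit vector
$b\in Y$, and a positively homogeneous mapping $\Gamma:\mathcal E\to Y$ with the following
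properties.
\begin{itemize}
\item[\rm(M1)] $\|A\|=\sur A=1$, and $X$ is the $\ell_1$-sum of finite-dimensional spaces
$X_n$, $n\in\N_0$. For $x=(x_n)\in X$ we write $d_n(x):=\sum_{j>n}\|x_j\|$.
\item[\rm(M2)] $\|\Gamma(\eps)\|\le\eps_0$ on $\mathcal E$, and for each $n\in\N$ there is a
continuous mapping $\Gamma_n$ from $\mathcal E$ into a finite-dimensional subspace of $Y$ such
that $\|\Gamma(\eps)-\Gamma_n(\eps)\|\le\eps_n+2\eps_0/n$ on $\mathcal E$.
\item[\rm(M3)] Let $q>0$, $q\ne\omega$, and put $S:=\Lambda(q)$ if $q<\omega$ and $S:=1/q$ if
$q>\omega$. If $x\in X$ and $\eta\ge0$ satisfy
\begin{equation}\label{eqModel}
 Ax=\eta b+\Gamma(\eps),\quad\mbox{where}\quad\eps_0:=1,\quad
 \eps_n:=q\min\{S,d_{n-1}(x)\}\quad(n\in\N),
\end{equation}
then $q<\omega$ and $\|x\|\ge\eta+\Lambda(q)$.
\end{itemize}
\end{definition}

The sequence in \eqref{eqModel} lies in $\mathcal E$ because $qS\le1$. When verifying (M3), we
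abbreviate $d_n:=d_n(x)$.

\begin{proposition}\label{propLp}
The pair in {\rm(a)} has a model with $Y=c_0$, and the pair in {\rm(b)} has a model with
$Y=\ell_p$.
\end{proposition}

\begin{proof}
Let $(b_n)_{n\in\N}$ be the canonical basis of $Y$ and $b:=b_1$. Put $X_0:=\{0\}$,
$X_n:={\rm span}\{b_1,\dots,b_n\}\subset Y$, and $Ax:=\sum_nx_n$. Then $A(\ball_X)$ is a dense
subset of $\ball_Y$, which gives (M1). Define
$$
 \Gamma(\eps):=\sum_{n\ge1}\eps_{n-1}b_n\quad\mbox{in }c_0,\qquad
 \Gamma(\eps):=\sum_{n\ge1}(\eps_{n-1}^p-\eps_n^p)^{1/p}\,b_n\quad\mbox{in }\ell_p.
$$
The part of $\Gamma(\eps)$ beyond the $n$-th coordinate has norm $\eps_n$, so (M2) holds with
the partial sums as $\Gamma_n$. Assume \eqref{eqModel}. Then $d_0=\|x\|\ge\|Ax\|\ge1$.

In $c_0$, the first coordinate of \eqref{eqModel} gives $\|x\|\ge\eta+1$, and the coordinate
$n+1$ gives $d_n\ge\eps_n$. If $q>1$, then $d_n\ge\min\{1,qd_{n-1}\}$, whence $d_n\ge1$ for all
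$n$. This is impossible, and (M3) follows.

In $\ell_p$, let $w:[0,d_0]\to\ell_p$ be the path with $w(0)=0$ and $w(d_n)=\sum_{j>n}x_j$
which is affine on each $[d_n,d_{n-1}]$. Both $w$ and $u:=\|w(\cdot)\|$ are $1$-Lipschitz. For
$s\in(d_n,d_{n-1})$, the derivative $w'(s)$ is a unit vector in $X_n$ and $Ax-w(s)\in X_n$.
Hence the part of $w(s)$ beyond the $n$-th coordinate has norm $\eps_n\ge q\min\{S,s\}$. Using
H\"older's inequality in the first $n$ coordinates, we obtain, for almost all $s$,
\begin{equation}\label{eqODE}
 u(s)\ge q\min\{S,s\}\quad\mbox{and}\quad
 (u^p)'(s)\le p\,\big(u(s)^p-q^p\min\{S,s\}^p\big)^{1/p'}.
\end{equation}
Let $\kappa\in[q,1]$ be the supremum of $u(s)/s$ over $0<s\le\min\{S,d_0\}$. On this interval,
\eqref{eqODE} yields $u'\le(1-(q/\kappa)^p)^{1/p'}$ almost everywhere. Integrating, we get
$\kappa^{p'}+(q/\kappa)^p\le1$. This excludes $q>\omega$ and shows that
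$1/\kappa\ge\Lambda(q)=S$. As $u(d_0)\ge1$, it follows that $d_0\ge S$ and $u(S)\le1$.

On $[S,d_0]$, put $a:=(u^p-(qS)^p)^{1/p}$. By \eqref{eqODE}, the derivative of
$(a^p+\delta)^{1/p}$ is at most one almost everywhere for each $\delta>0$, so
$a(d_0)\le a(S)+d_0-S$. Now $a(S)\le(1-(qS)^p)^{1/p}$. Since $\eps_1=qS$, the number $a(d_0)$
is the first coordinate of $Ax$, that is, $\eta+(1-(qS)^p)^{1/p}$. Thus $d_0\ge\eta+S$.
\end{proof}

For the pair in (c), the target is a space of Arens--Eells type \cite{AE} built over a tree.

\begin{proposition}\label{propTree}
The pair in {\rm(c)} has a model.
\end{proposition}

\begin{proof}
{\sc Step 1.} {\it Construction.} A \emph{node} is a finite sequence $\alpha=(j_1,\dots,j_n)$
with $j_i\in\{1,\dots,i+1\}$. Put $|\alpha|:=n$ and $r(\alpha):=j_n/n$; the empty node has
$r(\emptyset):=1$. Write $\alpha\prec\beta$ if $\alpha$ is a proper initial segment of $\beta$.
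Let $X_0:=\R$. For $n\in\N$, let $X_n$ be the weighted $\ell_1$-space with basis vectors
$[\alpha,\beta]$, where $\alpha\prec\beta$ and $|\beta|=n$, of norm $r(\alpha)+r(\beta)$. In the
$\ell_1$-sum $X$ of these spaces, let $W$ be the closed span of the vectors
$$
 [\alpha,\beta]+[\beta,\beta']-[\alpha,\beta'],\qquad\alpha\prec\beta\prec\beta'.
$$
Let $A$ be the quotient mapping onto $Y:=X/W$ and let $b$ be the image of $1\in X_0$. Then
$\|b\|=1$ and (M1) holds. The vectors $y_\emptyset:=0$ and $y_\beta:=A[\emptyset,\beta]$ satisfy
$\|y_\beta-y_\alpha\|\le r(\alpha)+r(\beta)$ whenever $\alpha\prec\beta$.

For $\eps\in\mathcal E$ with $\eps_0=1$, define
$$
 \pi(j_1,\dots,j_n):=\prod_{i=1}^n\max\{0,\,1-|i\eps_i+1-j_i|\},\qquad
 \Gamma_n(\eps):=\sum_{|\alpha|=n}\pi(\alpha)\,y_\alpha.
$$
The $i$-th factor sums to one over $j_i$. Call a node $\alpha$ \emph{good} if $\pi(\alpha)>0$.
The empty node and all initial segments of good nodes are good, and a good node of length
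$n\ge1$ satisfies $\eps_n<r(\alpha)<\eps_n+2/n$. For $n<m$, the difference
$\Gamma_m(\eps)-\Gamma_n(\eps)$ is a convex combination of vectors $y_\beta-y_\alpha$ with good
$\alpha\prec\beta$ of lengths $n$ and $m$. Hence
$$
 \|\Gamma_m(\eps)-\Gamma_n(\eps)\|\le\eps_n+\frac2n+\eps_m+\frac2m
 \quad\mbox{and}\quad\|\Gamma_m(\eps)\|\le1+\eps_m+\frac2m.
$$
Put $\Gamma:=\lim_m\Gamma_m$, and extend $\Gamma_n$ and $\Gamma$ to $\mathcal E$ by positive
homogeneity. Then (M2) holds.

From now on assume \eqref{eqModel}. The functional $x\mapsto x_0$ vanishes on $W$, so
$x_0=\eta$ and $\|x\|=\eta+d_0$. We have to show that $q<\omega$ and $d_0\ge\Lambda(q)$.

\medskip
{\sc Step 2.} {\it Let $\psi:[0,d_0]\to(0,\infty)$ be nonincreasing, and let $(P_n)_{n\in\N_0}$
be a convergent real sequence with $P_0=0$ and
\begin{equation}\label{eqTest}
 |P_j-P_i|\le\psi(d_{j-1})\,(\eps_i+\eps_j)\quad\mbox{whenever}\quad0\le i<j.
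\end{equation}
Then $\lim_nP_n\le\int_0^{d_0}\psi(s)\,ds$.}

The numbers $\lambda_j:=\psi(d_{j-1})$ form a bounded nondecreasing sequence. For each
$j\in\N$, the intervals $[P_i-\lambda_j\eps_i,P_i+\lambda_j\eps_i]$, $0\le i\le j$, meet
pairwise by \eqref{eqTest}, so they have a common point $c_j$. Put $c_0:=0$. Define
$\varphi(\alpha):=P_{|\alpha|}$ if $\alpha$ is good. Otherwise, define $\varphi(\alpha):=c_j$,
where $j$ is the length of the longest good initial segment of $\alpha$. Then
$$
 |\varphi(\beta)-\varphi(\alpha)|\le\lambda_{|\beta|}\,(r(\alpha)+r(\beta))
 \quad\mbox{whenever}\quad\alpha\prec\beta.
$$
Indeed, this follows from \eqref{eqTest} if both nodes are good and from the choice of $c_j$ if
only $\alpha$ is good, while the left-hand side is zero if neither is good. Therefore
$[\alpha,\beta]\mapsto\varphi(\beta)-\varphi(\alpha)$ defines a functional $x^*\in X^*$ which
is zero on $X_0$ and has norm at most $\lambda_n$ on $X_n$. It vanishes on $W$, so
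$x^*=y^*\circ A$ for some $y^*\in Y^*$. We have $y^*(b)=0$ and $y^*(\Gamma_n(\eps))=P_n$. Thus
$$
 \lim_nP_n=y^*(Ax)=x^*(x)\le\sum_{n\ge1}\psi(d_{n-1})(d_{n-1}-d_n)\le\int_0^{d_0}\psi(s)\,ds.
$$

\medskip
{\sc Step 3.} {\it We have $q<\omega$.}

Suppose that $q>\omega$, so that $\eps_n=\min\{1,qd_{n-1}\}$. Given $\delta\in(0,1)$, put
$$
 P_n:=-\ln\max\{\eps_n,\delta\},\qquad
 \psi(s):=\begin{cases}1/\delta&\mbox{if }qs<\delta,\\
 \omega/\min\{1,qs\}&\mbox{otherwise.}\end{cases}
$$
Let $i<j$. If $\eps_j\ge\delta$, then
$0\le P_j-P_i=\ln(\eps_i/\eps_j)\le\omega(1+\eps_i/\eps_j)$ by the definition of $\omega$. If
$\eps_j<\delta$, then $0\le P_j-P_i\le\eps_i/\delta$. So \eqref{eqTest} holds, and {\sc Step 2}
gives
$$
 \ln(1/\delta)\le1/q+(\omega/q)\ln(1/\delta)+\omega d_0.
$$
This is false for small $\delta$.

\medskip
{\sc Step 4.} {\it We have $d_0\ge\Lambda(q)$.}

We compare $(d_n)$ with a solution of the continuous analogue of \eqref{eqDelay}. Let
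$\mu:=\mu(q)$. Solving a linear equation on successive unit intervals, we find a continuous
function $D$ on $[0,\infty)$ such that
$$
 D(0)=\Lambda(q)\quad\mbox{and}\quad D'(\tau)=-h(\tau)-h(\tau-1)\quad(\tau>0,\ \tau\ne1),
$$
where $h:=1$ on $[-1,0)$ and $h:=qD$ on $[0,\infty)$. Note that $\mu D=(1+e^\mu)h$ on
$[0,\infty)$. We have
\begin{equation}\label{eqRenewal}
 V(\tau):=e^{\mu\tau}D(\tau)=\int_{\tau-1}^\tau e^{\mu(s+1)}h(s)\,ds
 \quad\mbox{for each}\quad\tau\ge0,
\end{equation}
because both sides equal $\Lambda(q)$ at zero and have the derivative
$e^{\mu\tau}(e^\mu h(\tau)-h(\tau-1))$. By \eqref{eqRenewal}, $D$ has no first zero. So it is
positive and strictly decreasing. For $\tau\ge1$, \eqref{eqRenewal} reads
$V(\tau)=qe^\mu\int_{\tau-1}^\tau V(s)\,ds$. As $qe^\mu<1$, this implies
$\max_{[j,j+1]}V\le qe^\mu\max_{[j-1,j]}V$ for $j\in\N$. Hence $V$ tends to zero exponentially,
and the positive function
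$$
 w(\tau):=e^{\mu\tau}\big(h(\tau)+h(\tau-1)\big),\quad\tau\ge0,
$$
which equals $-e^{\mu\tau}D'(\tau)$ almost everywhere, is integrable.

The function $h$ is right-continuous and, as $q\Lambda(q)<1$, nonincreasing. Let $\nu$ be the
measure on $(-1,\infty)$ with $\nu((s,\tau])=h(s)-h(\tau)$, and put
$$
 P(\tau):=\int_{(-1,\tau]}e^{\mu(s+1)}\,d\nu(s),\quad\tau\ge-1.
$$
Then $P$ is nondecreasing and vanishes on $[-1,0)$. For $\tau\ge0$, integration by parts and
\eqref{eqRenewal} give
\begin{equation}\label{eqP}
 P(\tau)-P(\tau-1)=e^{\mu\tau}h(\tau-1)-e^{\mu(\tau+1)}h(\tau)+\mu V(\tau)=w(\tau).
\end{equation}
For a fixed $\tau\ge0$, the function $s\mapsto P(s)+e^{\mu\tau}h(s)$ has the Stieltjes
differential $(e^{\mu(s+1)}-e^{\mu\tau})\,d\nu(s)$, so it attains its minimum at $s=\tau-1$.
Together with \eqref{eqP}, this yields
\begin{equation}\label{eqP2}
 P(\tau)-P(s)\le e^{\mu\tau}\big(h(\tau)+h(s)\big)
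 \quad\mbox{whenever}\quad\tau\ge0,\ s\ge-1.
\end{equation}

Suppose that $d_0<\Lambda(q)$. Put $\tau_0:=-1$ and define $\tau_n\in(0,\infty]$, $n\in\N$, by
$D(\tau_n)=d_{n-1}$, where $D(\infty):=h(\infty):=0$. Then $(\tau_n)$ is nondecreasing, tends
to infinity, and $\eps_n=h(\tau_n)$ for all $n\in\N_0$. Fix $T>0$ and let
$$
 P_n:=P(\min\{\tau_n,T\}),\qquad\psi(D(\tau)):=e^{\mu\tau}\quad(0\le\tau\le T),\qquad
 \psi:=2e^{\mu T}\ \mbox{ on }[0,D(T)).
$$
Let $i<j$. If $\tau_j\le T$, then \eqref{eqTest} follows from \eqref{eqP2}. If
$\tau_i\le T<\tau_j$, then \eqref{eqP2} gives
$0\le P_j-P_i\le e^{\mu T}(h(T)+h(\tau_i))\le2e^{\mu T}\eps_i$. If $\tau_i>T$, then $P_j=P_i$.
Integrating \eqref{eqP} and applying {\sc Step 2}, we get
$$
 \int_0^Tw(\tau)\,d\tau=\int_{T-1}^TP(\tau)\,d\tau\le P(T)\le\int_0^{d_0}\psi(s)\,ds
 \le2V(T)+\int_{\tau_1}^\infty w(\tau)\,d\tau.
$$
Letting $T\to\infty$, we obtain $\int_0^{\tau_1}w(\tau)\,d\tau\le0$. This is impossible because
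$\tau_1>0$.
\end{proof}

We can now prove the second part of Theorem~\ref{thmMain} in a more precise form.

\begin{theorem}\label{thmSharp}
Let $(\omega,\Lambda)$ be one of the pairs in {\rm(a)--(c)}. There are separable Banach spaces
$X$ and $Y$, with $Y=c_0$ in case {\rm(a)} and $Y=\ell_p$ in case {\rm(b)}, and an operator
$A\in\mathcal L(X,Y)$ with $\sur A=1$ such that the following statements hold.
\begin{itemize}
\item[\rm(i)] For each $q\in[0,\omega)$ and each $\gamma\ge0$, there is a continuous mapping
$f:X\to Y$ with $\nc(f-A)(0)\le q$, $\calm(f-A)(0)\le\gamma$, and
$$
 \lopen f(0)=\max\{0,\,1-\Lambda(q)\gamma\}.
$$
\item[\rm(ii)] There is a continuous mapping $f:X\to Y$, Fr\'echet differentiable at $0$ with
$f'(0)=A$, such that $\nc(f-A)(0)=\omega$ and $f(0)$ is not an interior point of $f(X)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take the model from Proposition~\ref{propLp} or \ref{propTree}. Consider $\theta\in(0,1]$ and
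continuous functions $E$, $Q:X\to[0,\infty)$ which are bounded on bounded sets, with $E(0)=0$.
Define
$$
 \eps_0(x):=E(x),\qquad\eps_n(x):=\min\{\theta E(x),\,Q(x)d_{n-1}(x)\}\quad(n\in\N),
$$
and put $R(x):=\Gamma(\eps(x))$ and $f:=A-R$. Then $\|R(x)\|\le E(x)$ and $f(0)=0$. The
functions $d_n$ are $1$-Lipschitz, so $\eps(\cdot):X\to\mathcal E$ is continuous. By (M2),
$\limsup_{\eps'\to\eps}\|\Gamma(\eps')-\Gamma(\eps)\|\le2(\eps_n+2\eps_0/n)$ for every $n$.
Hence $\Gamma$ and $f$ are continuous.

Let $C\subset X$ be bounded. Then $\Gamma_n(\eps(C))$ is a bounded subset of a
finite-dimensional space, and (M2) gives
$$
 \chi(R(C))\le\sup_CQ\cdot\sup_Cd_{n-1}+\frac2n\sup_CE.
$$
Since the $1$-Lipschitz functions $d_n$ decrease to zero pointwise, we have
$\lim_n\sup_Cd_n\le\chi(C)$. Thus $\chi(R(C))\le\sup_CQ\cdot\chi(C)$, and $\nc R(0)\le Q(0)$.

(i) Suppose that $q>0$ and $\gamma>0$. Take $E(x):=\gamma\|x\|$, $Q\equiv q$, and
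$\theta:=q\Lambda(q)$. If $f(x)=\eta b$ with $\eta>0$, then $x\ne0$, and $x/E(x)$ satisfies
\eqref{eqModel} with $\eta/E(x)$ in place of $\eta$. By (M3),
$$
 \|x\|\ge\eta+\Lambda(q)\gamma\|x\|.
$$
If $q=0$ or $\gamma=0$, take $f(x):=Ax-\gamma\|x\|b$ instead; then $f(x)=\eta b$ implies the
same inequality because $\|A\|=1$. In both cases, $\lopen f(0)\le\max\{0,1-\Lambda(q)\gamma\}$.
The opposite inequality follows from \eqref{eqMain}, since $\Lambda$ is nondecreasing.

(ii) Take $E(x):=\|x\|^2$, $Q(x):=\omega+\|x\|$, and $\theta:=1$. Then $f'(0)=A$ and
$\nc(f-A)(0)\le\omega$. If $f(x)=\eta b$ with $\eta>0$, then $x\ne0$, and $x/E(x)$ satisfies
\eqref{eqModel} with $q:=Q(x)>\omega$ and $\eta/E(x)$ in place of $\eta$. This contradicts
(M3). So $f(X)$ contains no point $\eta b$ with $\eta>0$. In particular $\lopen f(0)=0$, and
\eqref{eqMain} rules out $\nc(f-A)(0)<\omega$.
\end{proof}

\begin{remark}\rm
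1. In cases (b) and (c), $\Lambda$ is strictly increasing. So if $0<\Lambda(q)\gamma<1$, then
\eqref{eqMain} forces $\nc(f-A)(0)=q$ and $\calm(f-A)(0)=\gamma$ in (i). In case (a) with
$0<\gamma<1$, it forces the latter equality. The former one is clear for $q=0$. For $q>0$, let
$x^{(n)}\in X$ have the component $t(1-\gamma)b_1$ in $X_1$, the component $t\gamma b_n$ in
$X_n$, and no others ($n\ge2$, $t>0$). These points form a set $C$ with $\chi(C)=t\gamma$. The
coordinate $n+1$ of $R(x^{(n)})$ is $qt\gamma$, so $\chi(R(C))\ge q\,\chi(C)$.

2. Theorems~\ref{thmSum} and \ref{thmSharp} together with Proposition~\ref{propTarget} show
that $\Lambda_Y=\Lambda$ on $[0,\omega)$ and $\Lambda_Y=\infty$ on $[\omega,\infty)$ for each
of the three kinds of targets in Theorem~\ref{thmSharp}. In particular, the condition
$\nc(f-A)(\bx)<\sur A$ suggested by Darbo's theorem is the right one for mappings into $c_0$,
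but it is insufficient already for mappings into $\ell_2$. We do not know whether $\Lambda_Y$
is the optimal factor for every Banach space $Y$.
\end{remark}

\begin{thebibliography}{00}

\bibitem{AE} R.F. Arens, J. Eells, On embedding uniform and topological spaces, Pacific J.
Math. 6 (1956) 397--403.

\bibitem{AZ} A.V. Arutyunov, S.E. Zhukovskiy, Stable solvability of nonlinear equations under
completely continuous perturbations, Trudy Mat. Inst. Steklova 312 (2021) 7--21.

\bibitem{BN} A. Beck, D.J. Newman, Yet more on the linear search problem, Israel J. Math. 8
(1970) 419--429.

\bibitem{CFK} R. Cibulka, M. Fabian, A.Y. Kruger, On semiregularity of mappings, J. Math. Anal.
Appl. 473 (2019) 811--836; arXiv:1711.04420.

\bibitem{CR} R. Cibulka, T. Roubal, On ranges of non-linear operators, Set-Valued Var. Anal. 30
(2022) 789--810.

\bibitem{Da} G. Darbo, Punti uniti in trasformazioni a codominio non compatto, Rend. Sem. Mat.
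Univ. Padova 24 (1955) 84--92.

\bibitem{De} K. Deimling, Nonlinear Functional Analysis, Springer, Berlin, 1985.

\bibitem{Do} A.L. Dontchev, A local selection theorem for metrically regular mappings, J.
Convex Anal. 11 (2004) 81--94.

\bibitem{DR} A.L. Dontchev, R.T. Rockafellar, Implicit Functions and Solution Mappings, second
ed., Springer, 2014.

\bibitem{Fan} K. Fan, Fixed-point and minimax theorems in locally convex topological linear
spaces, Proc. Nat. Acad. Sci. USA 38 (1952) 121--126.

\bibitem{Ge} B.D. Gel'man, A hybrid fixed-point theorem for set-valued maps, Mat. Zametki 101
(2017) 832--842.

\bibitem{G} L.M. Graves, Some mapping theorems, Duke Math. J. 17 (1950) 111--114.

\bibitem{H} H. Halkin, Implicit functions and optimization problems without continuous
differentiability of the data, SIAM J. Control 12 (1974) 229--236.

\bibitem{KRT} M.-Y. Kao, J.H. Reif, S.R. Tate, Searching in an unknown environment: an optimal
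randomized algorithm for the cow-path problem, Inform. and Comput. 131 (1996) 63--79.

\bibitem{Me} M. Messerschmidt, A family of quotient maps of $\ell^\infty$ that do not admit
uniformly continuous right inverses, Preprint, arXiv:1909.10417 (2019).

\bibitem{Mi} E. Michael, Continuous selections I, Ann. of Math. 63 (1956) 361--382.

\bibitem{OZZ} V. Obukhovskii, P. Zecca, V. Zvyagin, On coincidence index for multivalued
perturbations of nonlinear Fredholm maps and some applications, Abstr. Appl. Anal. 7 (2002)
295--322.

\bibitem{R} T. Roubal, Anisotropic higher-order semiregularity of degenerate generalized
equations, Preprint, arXiv:2607.29114 (2026).

\end{thebibliography}
\end{document}
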